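# Cramér-type deviations and a sharp cutoff for the joint law of the kernel conditional mode under strong mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel estimates of the conditional mode at finitely many points of a strongly mixing process are known to be jointly asymptotically normal. We determine the ratio of their joint tail probabilities to the normal ones at levels that grow with the sample size. We assume a smooth density, unique nondegenerate modes and bounded pair densities.

Under geometric mixing, with bandwidth $h$ satisfying $nh^6\to\infty$ and $nh^7\to0$, the ratio falls from one to zero when the estimation error passes $c_Kh$. The constant $c_K$ and the profile of the fall depend only on the kernel. Under geometric mixing and a genericity condition, we obtain necessary and sufficient conditions for the ratio to tend to one. For mixing coefficients $O(j^{-a})$, $a>2$, the same criterion holds up to any fixed fraction of the level $\{(a+1)\log(nh^2)-2\log n\}^{1/2}$. This level cannot be raised by a constant factor when $nh^6/\log n\to\infty$.

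**Keywords:** conditional mode, kernel estimation, strong mixing, moderate deviations, relative error, Lindeberg method.

## 1 Introduction

Let $Z_k=(X_k,Y_k)$, $k\in\mathbb Z$, be strictly stationary with density $f$, and put $g(x)=\int f(x,y)\,dy$. The conditional mode $M(x)$ maximizes $f(x,\cdot)/g(x)$. For a kernel $K$ and a bandwidth $h=h_n$, set
$$f_n(x,y)=\frac1{nh^2}\sum_{k=1}^nK\Big(\frac{x-X_k}h\Big)K\Big(\frac{y-Y_k}h\Big),\qquad g_n(x)=\int f_n(x,y)\,dy .$$
The estimate $M_n(x)$ is any measurable maximizer of $f_n(x,\cdot)/g_n(x)$, or of $f_n(x,\cdot)$ if $g_n(x)=0$.

Asymptotic normality of $M_n(x)$ is due to Samanta and Thavaneswaran [13] for independent data. Mixing data were treated by Berlinet, Gannoun and Matzner-Løber [3] and by Louani and Ould-Saïd [7]. Theorem 1 of [1] gives the joint normal limit at distinct points $x_1,\dots,x_t$ under strong mixing, when $nh^8\to\infty$ and $nh^{10}\to0$. For independent data, Chen et al. [4] treat the whole modal curve when $nh^6/\log n\to\infty$.

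These results do not tell whether a small tail probability is close, in ratio, to its normal approximation. The closest work on tails that I know is the moderate deviation principle of Mokkadem and Pelletier [8] and the large deviation bound of Mokkadem, Pelletier and Worms [9]. Both concern logarithms of probabilities, for the unconditional mode of an independent sample.

Theorem 1 below gives an asymptotic formula for the ratio itself. At bounded levels it yields the theorem of [1] under weaker assumptions. Besides a Cramér-type factor, the formula contains a cutoff factor. The cutoff arises because the most likely fluctuation that moves the peak of $f_n(x,\cdot)$ by more than $c_Kh$ leaves a higher peak elsewhere. To my knowledge this is new even for independent data. Theorem 2 deduces the exact zone of normal approximation, and Theorem 3 shows that its restriction for polynomial mixing is sharp.

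The proof uses Lindeberg's method, which Rio [10] adapted to mixing sequences and Grama [5] applied to moderate deviations of martingales. It also uses a regression decomposition of Slepian type [6]. Zones of order $\sqrt{\log n}$ go back to Rubin and Sethuraman [12]. Ours corresponds to the polynomial term in the Fuk–Nagaev inequality for mixing sequences [11].

## 2 Assumptions

Let $\alpha(j)$ be the strong mixing coefficients, with $\alpha(0)=1$. Put
$$N=nh^2,\qquad r=(nh^4)^{-1/2},\qquad\lambda=(nh^6)^{1/2},\qquad\tau=\frac{\int uK^2(u)\,du}{\int K^2},$$
$$\bar\alpha(j)=\min\{h^4,\alpha(j)\},\qquad\rho=h^{-2}\sum_{j=0}^n\bar\alpha(j).$$
Note that $\rho\ge h^2$ for $h\le1$. The sequence $v=v_n$ is the largest standardized level considered.

**(B1)** The density $g$ is bounded and continuous. The partial derivatives $f^{(j,l)}$, $1\le j+l\le4$, exist and are bounded. The points $x_1,\dots,x_t$ are distinct, each $f(x_i,\cdot)$ has a unique maximizer $M_i$, and $\kappa_i=-f^{(0,2)}(x_i,M_i)>0$.

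**(B2)** $K$ is twice differentiable, $K''$ is bounded and integrable, and $(1+u^2)(|K(u)|+|K'(u)|)$ is bounded. For some $d\in\{2,3\}$,
$$\int K=1,\qquad\int u^jK(u)\,du=0\quad(1\le j<d),\qquad\int|u|^d|K(u)|\,du<\infty .$$

**(B3)** The pairs $(Z_0,Z_j)$ have densities bounded uniformly in $j\ge1$.

**(B4)** $h\to0$, $v\to\infty$, and the sequences $v/\lambda$ and
$$\omega_n(v)=v(nh^{4+2d})^{1/2}+|\tau|hv^2+rv^3$$
are bounded.

**(B5)** $v^2\rho\to0$. There are $\varepsilon_0>0$ and positive integers $q=q_n$ such that $qv/\sqrt N\to0$ and, for large $n$,
$$nN^{-1/2}\alpha(q)\le\exp\{-(1+\varepsilon_0)v^2/2\}.$$

Conditions (B1)–(B3), with $d=3$, hold in the setting of [1]. Condition (B5) is verified below in that setting, and also for geometric and polynomial mixing.

With $f$ and its derivatives evaluated at $(x_i,M_i)$, set
$$\sigma_i^2=f\int K^2\int K'^2,\qquad\Lambda_i=\frac{\kappa_i\lambda}{\sigma_i},\qquad T_i=\frac{\kappa_i\{M_n(x_i)-M_i\}}{\sigma_ir}=\Lambda_i\frac{M_n(x_i)-M_i}h .$$
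The Cramér-type factor involves the polynomial $p_i(z)=\beta_iz+b_ihz^2+\gamma_irz^3$, where
$$\beta_i=\frac{Ef_n^{(0,1)}(x_i,M_i)}{\sigma_ir},\qquad b_i=-\frac{\tau f^{(1,0)}}{2f},\qquad\gamma_i=\frac{\sigma_if^{(0,3)}}{2\kappa_i^2}.$$

To describe the cutoff, let
$$R(s)=\frac{\int K(y)K(y+s)\,dy}{\int K'^2},\qquad D(s)=s+R'(s),\qquad c_K=\min_{s>0}\frac{s^2}{2D(s)}.$$
The function $R$ is even and has four bounded continuous derivatives. Moreover $D'(s)=\|K'(\cdot+s)-K'\|_2^2/(2\|K'\|_2^2)$. Hence $0<D'(s)\le Cs^2$ for $s\ne0$, and $D'(s)\to1$ at infinity. The minimum is therefore attained on a nonempty compact set $\mathcal S\subset(0,\infty)$.

Let $\mathbb W$ be the centered stationary Gaussian process with covariance $R$ and $C^1$ paths. Define
$$\mathbb V(s)=\mathbb W(s)-\mathbb W(0)+R'(s)\mathbb W'(0),\qquad H(y)=P\Big(\min_{s\in\mathcal S}\frac{\mathbb V(s)}{D(s)}>y\Big).$$
The variance of $\mathbb V(s)$ is $\|K(\cdot+s)-K+R'(s)K'\|_2^2/\|K'\|_2^2$. Taking Fourier transforms shows that it is positive for $s\ne0$.

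By Ylvisaker's theorem [2, Chapter 1], the minimum of a continuous Gaussian process with everywhere positive variance on a compact set has no atoms. So $H$ is continuous and nonincreasing, $H(-\infty)=1$, $H(\infty)=0$, and $H(y)<1$ for every real $y$.

For example, the Gaussian kernel satisfies (B2) with $d=2$ and has $D(s)=s\{1-\exp(-s^2/4)\}$. Here $\mathcal S$ is a single point, $c_K\approx1.567$, and $H(y)=1-\Phi(y/\varsigma)$ with $\varsigma\approx0.977$.

We write $\bar\Phi(z)=\prod_i\{1-\Phi(z_i)\}$, and $|z|$ for the Euclidean norm. The letters $c,C$ denote positive constants. A quantity is **negligible** if it is $O(\exp\{-(1+c)v^2/2\})$ for some $c>0$. It remains negligible after multiplication by a power of $v$, and it is $o(\bar\Phi(z))$ uniformly for $|z|\le v$.

## 3 Main Results

We begin with four lemmas, all under (B1)–(B5). We use the standard inequality $|\mathrm{Cov}(U,V)|\le4\alpha(j)\|U\|_\infty\|V\|_\infty$ for variables separated by $j$ time steps [11].

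Call a function $G=G_n:\mathbb R^2\to\mathbb R^m$ *local* if
$$|G|\le C,\qquad E|G(Z_0)|\le Ch^2,\qquad E|G(Z_0)||G(Z_j)|\le Ch^4\quad(j\ge1).$$
The density $f$ is bounded, being Lipschitz and integrable. By (B3), the bounds $|G|\le C$ and $\int|G|\le Ch^2$ therefore imply locality. Put
$$S(G)=N^{-1/2}\sum_{k=1}^n\{G(Z_k)-EG(Z_k)\},\qquad\Gamma(G)=h^{-2}E\,G(Z_0)G(Z_0)^T .$$
The estimates in Lemmas 1 and 2 are uniform once the dimension and the constants in their hypotheses are fixed.

**Lemma 1.** *Let $G$ be local and let $\zeta\sim N(0,\Gamma)$, where $\Gamma=\Gamma(G)+O(h^2)$. Let $\Psi>0$ be of class $C^3$, with*
$$|\partial^\nu\Psi|\le Cv^{|\nu|}\min(\Psi,1),\qquad1\le|\nu|\le3 .$$
*Then $E\Psi(S(G))=(1+o(1))E\Psi(\zeta)+O(vnN^{-1/2}\alpha(q))$, and the last term is negligible.*

**Proof.** Let $\xi_k=G(Z_k)-EG(Z_k)$ for $k\ge1$ and $\xi_k=0$ for $k\le0$. Let $S_k=\sum_{j\le k}\xi_j$ and $\theta=v/\sqrt N$, so that $q\theta\to0$. Define
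$$F_k(s)=E\Psi\big(N^{-1/2}\{s+h\sqrt{n-k}\,\zeta\}\big),\qquad\bar F_k=\min(F_k,1).$$
By Jensen's inequality, $|\partial^\nu F_k|\le C\theta^{|\nu|}\bar F_k$. A shift of the argument by $w$ thus changes $F_k$ and $\bar F_k$ by a factor at most $\exp(C\theta|w|)$. This factor is bounded when $|w|=O(q)$.

Put $I_k=EF_k(S_k)$, $I_k'=EF_k(S_{k-1})$ and $\Xi_k=E\nabla^2F_k(S_{k-1})$. We must compare $I_n$ with $I_0$. Since $F_{k-1}(s)=EF_k(s+h\zeta)$, Taylor's formula gives
$$I_{k-1}=I_k'+\tfrac12h^2\langle\Gamma,\Xi_k\rangle+O(h^3\theta^3I_k').\tag{1}$$
In particular $I_k'\le CI_{k-1}$.

Next let $A_k=\sum_{j=0}^{2q}|\xi_{k-j}|$ and $Q_k=\frac12\xi_k\xi_k^T+\sum_{j=1}^{q-1}\xi_k\xi_{k-j}^T$. Expanding $\int_0^1\xi_k\cdot\nabla F_k(S_{k-1}+u\xi_k)\,du$ gives
$$F_k(S_k)-F_k(S_{k-1})=\xi_k\cdot\nabla F_k(S_{k-q})+\langle Q_k,\nabla^2F_k(S_{k-2q})\rangle+O\big(\theta^3|\xi_k|A_k^2\,\bar F_k(S_{k-3q})\big).$$
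Each term on the right has two bounded factors separated by $q$ steps. Factorizing the expectations costs at most $C(\theta+q\theta^2+q^2\theta^3)\alpha(q)\le C\theta\alpha(q)$. Hence
$$I_k=I_k'+\langle EQ_k,E\nabla^2F_k(S_{k-2q})\rangle+O\big(\theta^3E[|\xi_k|A_k^2]\,I_k'+\theta\alpha(q)\big).\tag{2}$$
In the same way,
$$|E\nabla^2F_k(S_{k-2q})-\Xi_k|\le C\theta^3E[A_k\bar F_k(S_{k-3q})]\le C\theta^3q\{h^2I_k'+\alpha(q)\}.$$
Since $|E\xi_k\xi_{k-j}^T|\le C\bar\alpha(j)$ for $j\ge1$, we also have $EQ_k=\frac12h^2\Gamma+O(h^2\rho)$.

For $0<j<l$, locality and a split at the larger gap give
$$E|\xi_k||\xi_{k-j}||\xi_{k-l}|\le Ch^6+C\bar\alpha(\max\{j,l-j\}).$$
The terms of $E|\xi_k|A_k^2$ with a repeated index contribute $O(h^2+qh^4)$. Therefore
$$E|\xi_k|A_k^2\le Ch^2(1+q^2h^4+q\rho).$$
Subtracting (1) from (2) now yields $|I_k-I_{k-1}|\le n^{-1}\eta_nI_{k-1}+C\theta\alpha(q)$, where
$$\eta_n=C\{v^2\rho+hrv^3+(q\theta)^2v(nh^{10})^{1/2}+q\theta v^2\rho\}\to0 .$$
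Iteration over $k=1,\dots,n$ proves the lemma. ∎

**Lemma 2.**

(i) *For scalar local $G$ and a sufficiently large constant $B$, the quantity $E(|S(G)|-Bv)_+$ is negligible.*

(ii) *Let $G$ be local, and write $S(G)=(U,V)$ with $U\in\mathbb R^t$. Suppose that $\Gamma(G)=\mathrm{diag}(I_t,\Sigma)+O(h^2)$, and let $\zeta\sim N(0,\Sigma)$. Let $\chi$ be smooth, with $1\le\chi\le v^8$ and $|\partial^\nu\chi|\le C\chi$ for $|\nu|\le3$. Then, for $|w|\le Cv$,*
$$E[\mathbf 1\{U\ge w\}\chi(V)]=(1+o(1))\,\bar\Phi(w)\,E\chi(\zeta)+\text{a negligible term}.$$

**Proof.** (i) Apply Lemma 1 to $\pm G$ and $\Psi(s)=\log(1+\exp\{v(s-Bv)\})$. This function dominates $v(s-Bv)_+$. Its Gaussian expectation is at most $\exp\{-(B-\Gamma(G)/2)v^2\}$.

(ii) Let $\psi(y)=1/(1+\exp(-y))$. The first three derivatives of $\psi$ are $O(\psi)$, and those of $\psi'$ are $O(\psi')$. Also
$$\mathbf 1\{y\ge0\}\le2\psi(y),\qquad|\mathbf 1\{y\ge0\}-\psi(y)|\le2\psi'(y).$$
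Fix $A\ge2$ and put $y_i=A(1+|w_i|)(U_i-w_i)$. Then
$$\Big|\mathbf 1\{U\ge w\}-\prod_i\psi(y_i)\Big|\le2^t\sum_i\psi'(y_i)\prod_{l\ne i}\psi(y_l).$$
Lemma 1 applies to each of these products multiplied by $v^{-8}\chi(V)$.

In the resulting Gaussian expectations, $U_1,\dots,U_t,V$ are independent. We have $\psi'(y)\le\exp(-|y|)$, and the normal density satisfies $\varphi(w_i+y)\le\varphi(w_i)\exp|w_iy|$. For standard normal $U_i$ it follows that
$$E\psi'(y_i)\le\frac{4\varphi(w_i)}{A(1+|w_i|)}\le\frac CA\bar\Phi(w_i).$$
The relative error is thus at most $C/A+o(1)$. For each $A$, the additive error is eventually below $\exp\{-(1+\varepsilon_0/2)v^2/2\}$. Since $A$ is arbitrary, (ii) follows. ∎

We now rescale the estimate. Fix signs $e_1,\dots,e_t\in\{-1,1\}$ and put
$$\sigma_{ni}^2=\int K'^2\int K^2(w)f(x_i-hw,M_i)\,dw,\qquad\text{so that}\qquad\frac{\sigma_{ni}}{\sigma_i}=1+b_ih+O(h^2).$$
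Define
$$L_i(u)=\frac{\sqrt N}{\sigma_{ni}}f_n(x_i,M_i+e_ihu),\qquad W_i=L_i-EL_i,\qquad\mu_i(z)=-EL_i'(z/\Lambda_i).$$
The point $\hat u_i=e_iT_i/\Lambda_i$ is a critical point of $L_i$. Hence
$$W_i'(\hat u_i)=\mu_i(e_iT_i).\tag{3}$$

By Taylor's formula, the biases of $f_n$ and $f_n^{(0,2)}$ are uniformly $O(h^2)$, and that of $f_n^{(0,1)}$ is $O(h^d)$. In particular $\beta_i=O((nh^{4+2d})^{1/2})$. For $y=O(h)$,
$$Ef_n^{(0,1)}(x_i,M_i+y)=\sigma_ir\beta_i-\kappa_iy+\tfrac12f^{(0,3)}(x_i,M_i)y^2+O(h^2|y|).$$
Using (B4) and $v^2h^2\to0$, we obtain
$$\mu_i'(z)=1+O(h)\qquad(|z|\le C\Lambda_i),\tag{4}$$
$$\mu_i(z)=z-(e_i\beta_i+b_ihz+e_i\gamma_irz^2)+o(1/v)=z+O(1/v)\qquad(|z|\le Cv).\tag{5}$$

For $j\le2$ we have $W_i^{(j)}(u)=S(\partial_u^jG_{i,u})$, where
$$G_{i,u}(x,y)=\sigma_{ni}^{-1}K\Big(\frac{x_i-x}h\Big)K\Big(e_iu+\frac{M_i-y}h\Big).$$
These functions are local, uniformly in $u\in\mathbb R$. For bounded $u,u'$ and for $j\le2$, $l\le1$,
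$$h^{-2}E[\partial_u^jG_{i,u}(Z_0)\,\partial_{u'}^lG_{i',u'}(Z_0)]=\mathbf 1\{i=i'\}\,\partial_u^j\partial_{u'}^lR(u-u')+O(h^2).\tag{6}$$
For $i=i'$, change variables and use
$$|f(x_i-hw,M_i-hy)-f(x_i-hw,M_i)|\le Ch^2(|wy|+y^2),$$
which holds because $f^{(0,1)}(x_i,M_i)=0$. For $i\ne i'$, use $\int|K(w)K(w+(x_{i'}-x_i)/h)|\,dw=O(h^2)$, which follows from (B2).

**Lemma 3.** *Let $J$ be a sufficiently large integer. There is an event $\mathcal G$, whose complement has negligible probability, on which the following hold for every $i$. The point $\hat u_i$ maximizes $L_i$, $|\hat u_i|\le J$, $|T_i|\le Cv$, and*
$$\sup_{|u|\le3J}|W_i'(u)|\le Cv,\qquad\int_{-3J}^{3J}(|W_i''(u)|-Bv)_+\,du\le v^{-2}.\tag{7}$$

**Proof.** Put $G_s(x,y)=h^{3/2}K((x_i-x)/h)\exp(-\mathrm isy/h)$. Since $g$ is bounded, the real and imaginary parts of $G_s$ are local, uniformly in $s$. The Fourier transform $\hat K$ is integrable, and inversion gives
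$$\sup_y|(f_n-Ef_n)(x_i,y)|\le\frac C{h^{3/2}\sqrt N}\int|\hat K(s)||S(G_s)|\,ds .$$
By Lemma 2(i) and Markov's inequality, the integral is at most $Cv$ outside an event of negligible probability. The right side is then $O(h^{1/2}v/\lambda)=o(1)$. The same argument with $s=0$ gives $g_n(x_i)=g(x_i)+o(1)>0$, so $\hat u_i$ maximizes $L_i$.

Choose $\eta>0$ such that $f(x_i,M_i)-f(x_i,M_i+y)\ge\kappa_iy^2/4$ for $|y|\le\eta$. The function $f(x_i,\cdot)$ vanishes at infinity and has a unique maximizer. The uniform approximation above therefore gives $|\hat u_i|\le\eta/h$.

If also $|\hat u_i|\in[j,j+1]$ with $j\ge J$, and $J$ is large, then
$$W_i(\hat u_i)-W_i(0)\ge EL_i(0)-(EL_i)(\hat u_i)\ge c\lambda j^2\ge c'vj^2 .$$
On any unit interval $I$,
$$\sup_I|W_i|\le2Bv+\int_I\{(|W_i|-Bv)_++(|W_i'|-Bv)_+\}.$$
Take $c'J^2\ge8B$. By Lemma 2(i), the probability of the $j$th case is at most $j^{-2}$ times a negligible quantity that does not depend on $j$. Summing over $j$ gives $|\hat u_i|\le J$ outside an event of negligible probability.

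Lemma 2(i) and Markov's inequality, applied to $W_i'$ and $W_i''$, give (7) in the same way. Finally, (3)–(5) and (7) give $|T_i|\le Cv$. ∎

From now on we also require $J\ge1+\sup_{n,i}v/\Lambda_i$ and $\mathcal S\subset(0,2J]$.

**Lemma 4.** *Let $z=z_n\in[0,\infty)^t$ with $|z|\le v$. Let $u_i,w_i$ be nonrandom, with $|\Lambda_iu_i-z_i|+|w_i-z_i|\le C/(1+z_i)$. Put*
$$\mathcal E=\{W_i'(u_i)\ge w_i,\ i\le t\},\qquad V_i(s)=W_i(u_i+s)-W_i(u_i)+R'(s)W_i'(u_i).$$
*Then $P(\mathcal E)\sim\bar\Phi(w)\asymp\bar\Phi(z)$. Conditionally on $\mathcal E$:*

(i) *$W_i'(u_i)=z_i+O_P(1/(1+z_i))$;*

(ii) *with probability tending to one, $|V_i'(s)|\le O_P(1)|s|^{3/4}+v^{-2}$ uniformly for $|s|\le2J$;*

(iii) *$V_1,\dots,V_t$ converge jointly in law, in $C[-2J,2J]$, to independent copies of $\mathbb V$.*

**Proof.** Let $U=(W_i'(u_i))_{i\le t}$. By (6), Lemma 2(ii) applies when $V$ is a finite list of values $V_i(s)$, and also when $V$ is a single value $V_i''(s)$. The normal hazard rate satisfies
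$$\frac{\varphi(y)}{\bar\Phi(y)}=y+O(1),\qquad\frac{\varphi(y)}{\bar\Phi(y)}\asymp1+|y|\qquad(y\ge-C).\tag{8}$$
Taking $\chi=1$ gives the estimate of $P(\mathcal E)$, and so $P(\mathcal G\mid\mathcal E)\to1$. Raising one threshold by $A/(1+z_i)$ multiplies this probability by at most $\exp(-cA)+o(1)$. This proves (i).

Next take $\chi(y)=(1+y^4)/(1+v^{-8}y^4)$, which is at least $\frac12\min(|y|,v^2)^4$. It follows that $\int_{-2J}^{2J}\min(|V_i''|,v^2)^4$ has bounded conditional expectation. On $\mathcal G$, (7) gives $\int_{-2J}^{2J}(|V_i''|-v^2)_+\le v^{-2}$ for large $n$. Since $V_i'(0)=0$, Hölder's inequality proves (ii).

Part (ii) and $V_i(0)=0$ imply tightness. The choices $\chi(y)=2+\cos(\ell\cdot y)$ and $\chi(y)=2+\sin(\ell\cdot y)$ give convergence of the conditional characteristic functions of the finite-dimensional laws. This proves (iii). ∎

We can now state the main theorem.

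**Theorem 1.** *Assume (B1)–(B5). Uniformly over $e\in\{-1,1\}^t$ and $z\in[0,\infty)^t$ with $|z|\le v$,*
$$\frac{P(e_iT_i\ge z_i,\ i=1,\dots,t)}{\prod_{i=1}^t\{1-\Phi(z_i)\}}=\prod_{i=1}^t\exp\{p_i(e_iz_i)\}\,H(z_i-c_K\Lambda_i)+o(1).\tag{9}$$

**Proof.** Fix $e$ and an arbitrary admissible sequence $z=z_n$. By passing to subsequences, we may assume that each $z_i/\Lambda_i$ converges and that $z_i-c_K\Lambda_i\to y_i\in[-\infty,\infty]$.

Let $\mathcal A$ be the event in (9), and let $u_i=z_i/\Lambda_i$. For $|\varepsilon|\le1$ put
$$\mathcal E_\varepsilon=\Big\{W_i'(u_i)\ge\mu_i(z_i)+\frac\varepsilon{1+z_i},\ i\le t\Big\}.$$
By Lemma 4, (5) and (8),
$$P(\mathcal E_0)\sim\bar\Phi(z)\prod_i\exp\{p_i(e_iz_i)\},\tag{10}$$
$$P(\mathcal E_{-\varepsilon}\setminus\mathcal E_\varepsilon)\le(C\varepsilon+o(1))\bar\Phi(z)\qquad(0<\varepsilon\le1).\tag{11}$$
The numbers $p_i(e_iz_i)$ are bounded by (B4). It therefore suffices to prove
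$$P(\mathcal A\setminus\mathcal E_0)=o(\bar\Phi(z))\qquad\text{and}\qquad P(\mathcal A\mid\mathcal E_0)\to\prod_iH(y_i).\tag{12}$$

*First assertion.* Partition $\mathcal A\cap\mathcal G$ into events $\mathcal A_k$ according to the values of
$$k_i=\lfloor(1+z_i)(e_iT_i-z_i)\rfloor\in[0,Cv^2],\qquad i\le t.$$
Put $z_i'=z_i+k_i/(1+z_i)$ and $u_i'=z_i'/\Lambda_i$. On $\mathcal A_k$ we have $0\le u_i'\le\hat u_i\le J$, and (7) gives
$$|W_i'(\hat u_i)-W_i'(u_i')|\le\frac{Bv}{\Lambda_i(1+z_i)}+v^{-2}\le\frac C{1+z_i}.$$
By (3) and (5), $\mathcal A_k$ is thus contained in
$$\mathcal E^{(k)}=\{W_i'(u_i')\ge z_i'-C/(1+z_i),\ i\le t\}.$$
Lemma 2(ii) and (8) bound $P(\mathcal E^{(k)})$ by $C\exp(-c|k|)\bar\Phi(z)$ plus a uniformly negligible term. There are $O(v^{2t})$ indices $k$. So the indices with $|k|>k_0$ contribute an arbitrarily small multiple of $\bar\Phi(z)$ when $k_0$ is large.

Now fix $k$, condition on $\mathcal E^{(k)}$, and apply Lemma 4 at the points $u_i'$. We have
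$$W_i'(u_i'+s)-W_i'(u_i')=V_i'(s)-D'(s)W_i'(u_i').\tag{13}$$
For $|s|\le(k_i+1)/\{\Lambda_i(1+z_i)\}$, the right side is uniformly $o_P(1/(1+z_i))$. This follows from Lemma 4(i) and (ii), because $D'(s)\le Cs^2$, $1+z_i\le2v\le C\Lambda_i$ and $v\to\infty$.

On $\mathcal A_k$, both $u_i-u_i'$ and $\hat u_i-u_i'$ lie in this range, and $W_i'(\hat u_i)\ge\mu_i(z_i)$ by (3) and (4). Hence $P(\mathcal A_k\setminus\mathcal E_{-\varepsilon})=o(\bar\Phi(z))$ for every $\varepsilon>0$. Together with (11), this proves the first assertion.

*Second assertion.* Condition on $\mathcal E_0$ and apply Lemma 4 at the points $u_i$. We drop the index $i$. The statements below hold with conditional probability tending to one.

Put $\Delta=L'(u)=W'(u)-\mu(z)$. By Lemma 4(i) and (11), $(1+z)\Delta$ is bounded and bounded away from zero in probability. In particular $\Delta>2v^{-2}$. By (4) and the identity (13), taken at $u$,
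$$L'(u+s)=\Delta+V'(s)-D'(s)W'(u)-\Lambda s(1+O(h)),\qquad|s|\le2J.\tag{14}$$
Young's inequality and Lemma 4(ii) give $|V'(s)|\le\Lambda|s|/4+O_P(\Lambda^{-3})+v^{-2}$. Also $|D'(s)W'(u)|\le C\Lambda s^2$. So there is a constant $s_0\in(0,\min\mathcal S)$ such that
$$|L'(u+s)-\Delta+\Lambda s|\le\tfrac12\Lambda|s|+2v^{-2},\qquad|s|\le s_0 .$$
Thus $L$ is strictly increasing on $[u-s_0,u]$, and $\max_{0\le s\le s_0}\{L(u+s)-L(u)\}=O_P(1/\Lambda)$.

Integrating (14) gives, uniformly for $|s|\le2J$,
$$L(u+s)-L(u)=V(s)-zD(s)-\tfrac12\Lambda s^2(1+O(h))+O_P\Big(\frac1{1+z}\Big).\tag{15}$$
For $s\ge s_0$ the right side tends uniformly to $-\infty$. Hence the maximum of $L$ on $[u,u+2J]$ is $L(u)+o_P(1)$.

It remains to examine the points to the left of $u-s_0$. Put
$$\Upsilon=\max_{s_0\le s\le2J}\frac{L(u-s)-L(u)}{D(s)}.$$
Recall that $\hat u$ maximizes $L$ and lies in $[u-2J,u+2J]$. If $\Upsilon<0$, then $\hat u\ge u$. If $\Upsilon>\varepsilon$ for a fixed $\varepsilon>0$, then $\hat u<u$.

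Suppose first that $z/\Lambda\to0$. Then $y=-\infty$, and $\Upsilon\to-\infty$ in probability by (15).

Otherwise $z\to\infty$ and $\lambda=O(v)$. Then $\lambda^2h=r\lambda^3=O(1)$, so $\Lambda h\to0$. Since $D$ is odd, (15) gives
$$\Upsilon=\max_{s_0\le s\le2J}\Big\{z-\frac{\Lambda s^2}{2D(s)}+\frac{V(-s)}{D(s)}\Big\}+o_P(1)=z-c_K\Lambda+\max_{s\in\mathcal S}\frac{V(-s)}{D(s)}+o_P(1).$$
For the last equality, note that $s^2/(2D(s))-c_K$ is bounded away from zero outside any neighborhood of $\mathcal S$, that $\Lambda\to\infty$, and that $V$ is tight in $C[-2J,2J]$.

The process $-\mathbb V(-\cdot)$ has the same law as $\mathbb V$. Lemma 4(iii) and the continuity of $H$ now give the second assertion of (12). ∎

**Corollary.** *Assume (B1)–(B3), $nh^6\to\infty$, $nh^{4+2d}\to0$ and $\rho\to0$. Then $(T_1,\dots,T_t)$ converges in law to $N(0,I_t)$.*

**Proof.** Take $q=\lceil\sqrt{\rho N}\rceil$. For large $n$ we have $\rho/h^2\le q\le n$. From $(q+1)\bar\alpha(q)\le h^2\rho$ we get $\bar\alpha(q)<h^4$, and hence $\alpha(q)\le h^2\rho/q$. Thus $nN^{-1/2}\alpha(q)\le\sqrt\rho$.

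It follows that (B4) and (B5) hold if $v\to\infty$ slowly enough. For fixed $z$, the right side of (9) tends to one. ∎

This contains Theorem 1 of [1]. Assumption (A4) there provides $c_n=o(h^{-2})$ and $\gamma\in(0,1)$ with $\sum_{j\ge c_n}\{\alpha(j)/h^2\}^{1-\gamma}\to0$, which implies $\rho\to0$. The blocking assumption (A6) of [1] is not needed.

We say that $T=(T_1,\dots,T_t)$ is **normal up to level $v$** if the left side of (9) tends to one uniformly over $e$ and over $z\in[0,\infty)^t$ with $|z|\le v$.

We call the model *generic* if the following three conditions hold:

- $\max_i|\beta_i|\ge c(nh^{4+2d})^{1/2}$ for large $n$;
- some $\gamma_i\ne0$;
- either $\tau=0$ or some $b_i\ne0$.

The first holds, for instance, if $f\in C^4$, $\int u^dK(u)\,du\ne0$, and $f^{(d,1)}+f^{(0,d+1)}\ne0$ at some $(x_i,M_i)$. For $a>2$ put
$$\ell_n=(a+1)\log(nh^2)-2\log n .$$

**Theorem 2.** *Assume (B1)–(B3), $nh^6\to\infty$, $nh^{4+2d}\to0$ and $v\to\infty$. Suppose that either*

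(a) *$\alpha(j)\le C\exp(-cj)$, or*

(b) *$\alpha(j)=O(j^{-a})$ for some $a>2$, and $\limsup v^2/\ell_n<1$.*

*Then (B4) implies (B5), and hence (9). Moreover, $T$ is normal up to level $v$ if*
$$\omega_n(v)\to0\qquad\text{and}\qquad c_K\min_i\Lambda_i-v\to\infty.\tag{16}$$
*In a generic model, (16) is also necessary.*

**Proof.** For large $n$ we have $n^{-1/6}\le h\le n^{-1/10}$. Assume (B4).

In case (a), $\rho=O(h^2\log(1/h))$. Also $v^4h^3=v(nh^{10})^{1/2}\cdot rv^3=O(1)$, so $v^2\rho\to0$. Take $q=\lceil A(v^2+\log n)\rceil$ with $A$ large. The required bound on $\alpha(q)$ holds, and $qv/\sqrt N=O(hrv^3\log n)\to0$.

In case (b), $\rho=O(h^{2-4/a})$ and $v^2=O(\log n)$, so again $v^2\rho\to0$. Take $q=\lceil\sqrt N/\log n\rceil$. Then
$$nN^{-1/2}\alpha(q)\le C(\log n)^a\exp(-\ell_n/2),\qquad\ell_n\ge\tfrac23(a-2)\log n .$$
Thus (B5) holds in both cases. Condition (16) implies (B4) and makes the right side of (9) tend to one uniformly. This proves sufficiency.

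Conversely, let the model be generic and let $T$ be normal up to level $v$. Let $v'$ be the largest number such that
$$v'\le v,\qquad v'\le2c_K\max_i\Lambda_i,\qquad\omega_n(v')\le1 .$$
Then $v'\to\infty$, and (9) holds up to level $v'$. Taking only one coordinate nonzero gives
$$\exp\{p_i(z)\}H(z-c_K\Lambda_i)\to1\quad\text{uniformly for }0\le z\le v' .$$
For a small constant $c$, the second factor tends to one uniformly on $[0,cv']$. The cubic $p_i$ therefore tends to zero uniformly there. By the equivalence of norms on cubic polynomials, $\beta_iv'$, $b_ihv'^2$ and $\gamma_irv'^3$ all tend to zero. Genericity gives $\omega_n(v')\to0$.

It follows that $H(v'-c_K\Lambda_i)\to1$, which forces $c_K\Lambda_i-v'\to\infty$. So the last two constraints on $v'$ are eventually slack. Hence $v'=v$ for large $n$, and (16) holds. ∎

Here are two consequences, under (B1)–(B3) and geometric mixing.

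1. If $nh^6\to\infty$ and $nh^7\to0$, then $\omega_n(A\lambda)\to0$ for every $A$. For fixed $u>0$, (9) gives
$$\frac{P\{M_n(x_i)-M_i\ge uh\}}{1-\Phi(u\Lambda_i)}\longrightarrow\begin{cases}1,&u<c_K,\\H(0),&u=c_K,\\0,&u>c_K.\end{cases}$$
The transition takes place over a bounded number of standard errors.

2. If $d=3$, $\tau=0$ and $h=n^{-2/17}$, a bandwidth allowed in [1], then $T$ is normal up to every level $o(n^{3/34})$.

Finally we show that the constant 1 in condition (b) cannot be increased. The boundary case $v^2\sim\ell_n$ is not decided here.

**Theorem 3.** *Let $a>2$, and let $f$ and $K$ satisfy (B1) and (B2). There is a strictly stationary process with density $f$, satisfying (B3) and $\alpha(j)=O(j^{-a})$, with the following property. Whenever $nh^6/\log n\to\infty$, $nh^{4+2d}\to0$ and $\limsup v^2/\ell_n>1$, the vector $T$ is not normal up to level $v$.*

**Proof.** By continuity there are a disc $\mathcal B$, a number $\vartheta\in(0,1)$ and $\eta>0$ such that $K(w_1)K'(w_2+u)$ has constant sign and is bounded away from zero for
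$$w\in s\mathcal B,\qquad\vartheta\le s\le1,\qquad|u|\le\eta .$$
Let $\phi_j\le C\vartheta^{-2j}$ be the uniform density on $\mathcal B_j=(x_1,M_1)-\vartheta^j\mathcal B$.

A *type* is a pair of integers $(j,l)$ with $j\ge j_0$ and $2^{-al}\le\vartheta^{4j}$, where $j_0$ is a large constant. Independently for each type and each $s\in\mathbb Z$, mark the time interval $[s,s+2^l)$ with probability $j^{-2}2^{-(a+1)l}$. A given time is covered by a marked interval with first index $j$ with probability at most $\pi_j=Cj^{-2}\vartheta^{4j}$. Let $J_k$ be the largest such $j$ at time $k$, and let $J_k=0$ if there is none.

Define $\phi_0$ by $\sum_jP(J_0=j)\phi_j=f$. For large $j_0$, the function $\sum_{j\ge j_0}\pi_j\phi_j$ is small and is supported near $(x_1,M_1)$, where $f>0$. So $\phi_0$ is a bounded density. Take independent variables $\zeta_{k,j}$ with densities $\phi_j$, independent of the marks, and put $Z_k=\zeta_{k,J_k}$.

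This process is stationary with density $f$. Its pair densities are at most
$$\Big(\phi_0+\sum_{j\ge j_0}\pi_j\phi_j\Big)^{\otimes2}+\sum_{j\ge j_0}\pi_j\,\phi_j\otimes\phi_j\le C .$$
Erasing all intervals that start at times $s\le0$ makes $(Z_k)_{k\ge m}$ independent of the past. The erasure changes this sequence with probability at most $\sum_jj^{-2}\sum_{2^l>m}2^{-al}\le Cm^{-a}$. Hence $\alpha(m)=O(m^{-a})$.

Given $n$, choose $j$ with $\vartheta<\vartheta^j/h\le1$, and $l$ with $2^l\asymp\sqrt N\log n$. This is a type for large $n$, because $h^2\sqrt N\to\infty$. The expected number of marked intervals of this type that meet $[1,n]$ is of order
$$\pi=\exp(-\ell_n/2)(\log n)^{-a-3}\to0 .$$
Let $\mathcal F$ be the event that there is exactly one such interval $I$ and that it lies in $[1,n]$. Then $P(\mathcal F)\ge c\pi$.

Let $Z^0$ be the process obtained by erasing all intervals of type $(j,l)$. It is independent of $\mathcal F$ and $I$. Take $e_1=1$, and let $W^0$ be $W_1$ computed from $Z^0$, with the centering unchanged.

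The variances of $W_1'(u)$ and $W_1''(u)$ are $O(1+\rho)=O(1)$, so $\sup_{|u|\le\eta}|W_1'(u)|=O_P(1)$. The same holds for $W^0$, because the two samples agree with probability tending to one. On $\mathcal F$,
$$W_1'(u)-(W^0)'(u)=N^{-1/2}\sum_{k\in I}\{\partial_uG_{1,u}(Z_k)-\partial_uG_{1,u}(Z_k^0)\}.$$

Condition on $\mathcal F$ and $I$. The law of $Z_k^0$ is at most twice the unconditional law of $Z_k$. Hence $\sum_{k\in I}\sup_u|\partial_uG_{1,u}(Z_k^0)|$ has mean $O(2^lh)$.

By Markov's inequality, with probability at least $1/2$ the other types cover at most a fraction $2\sum_{j'\ge j_0}\pi_{j'}$ of $I$. At all remaining times in $I$ we have $Z_k\in\mathcal B_j$. If $j_0$ is large, this gives $|\sum_{k\in I}\partial_uG_{1,u}(Z_k)|\ge c2^l$ for all $|u|\le\eta$. Therefore
$$P\Big(\inf_{|u|\le\eta}|W_1'(u)|\ge c\log n\Big)\ge c\pi .$$

On the other hand, suppose that $|T_1|\le\sqrt{2\ell_n}$. Since $\lambda^2/\log n\to\infty$, we have $|\hat u_1|\le\eta$ for large $n$. Then (3), (4) and $\mu_1(0)\to0$ give $|W_1'(\hat u_1)|=O(\sqrt{\log n})$. Consequently
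$$P(|T_1|>\sqrt{2\ell_n})\ge c\pi .$$

Choose $\varepsilon\in(0,1)$ such that $z_n=\sqrt{(1+\varepsilon)\ell_n}\le v$ along a subsequence. If $T$ were normal up to level $v$, summing over the signs $e$ at the point $(z_n,0,\dots,0)$ would give
$$P(|T_1|\ge z_n)\le(2+o(1))\bar\Phi(z_n)=o(\pi)$$
along that subsequence. This contradicts the preceding bound. ∎
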